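# Choosing the Number of Bins After Seeing the Data: Limit Laws for the $\ell_2$ Expected Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration of a classifier is usually assessed by binning its predictions. Confidence intervals for the $\ell_2$ Expected Calibration Error (ECE) are available when the number of bins is fixed in advance, but in practice several numbers are tried. We determine the joint law of the debiased top-1-to-$k$ estimator across bin counts. For a calibrated or nearly calibrated model, two grids of asymptotically equal width typically give estimates with correlation $\rho=(2/3)^k$, rather than one. The rest of the variance is renewed with almost every change of the bin count. As a result, the largest z-score over the first $M$ grids is
$$\sqrt{2(1-\rho)\log M}+\sqrt{\rho\log\log M}+o_P(1).$$
We find how much miscalibration can be concealed by the choice of grid, and the leading constant when that choice is unrestricted. Averaging over nearby bin counts reduces the standard error by the factor $(2/3)^{k/2}$, and the spread across those counts estimates this standard error consistently.

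## 1 Introduction

Predicted probabilities are useful for decisions only if they agree with observed frequencies. This property is called calibration, and the most common measure of its failure is the Expected Calibration Error. The ECE is usually estimated by dividing the range of the predictions into bins.

Sun, Chaudhari, Barnett and Dobriban [1] constructed a confidence interval for the squared $\ell_2$ ECE of the $k$ largest predicted probabilities. They suggest that a model provider may cite an interval touching zero as evidence that the model cannot be distinguished from a calibrated one. Their interval depends on an integer $m$ that sets the number of bins, and their theorems concern one prespecified $m$ for each sample size $n$. The permitted range is wide: it is $n^{1/4}\ll m\ll n$ for a Lipschitz calibration curve and $k=1$. Trying another value costs almost nothing. We therefore ask:

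*How are the intervals for different $m$ related, and how much can be gained by choosing $m$ after seeing the data?*

One might expect $m$ and $m+1$ to give nearly the same answer when $m$ is large, as two nearly equal kernel bandwidths do. This holds for a fixed miscalibrated model. It fails near calibration, which is where the inclusion of zero is decided. Our results are as follows.

- We prove a joint normal approximation for polynomially many bin counts. The correlations depend on the distribution of the predictions only through its support. They are also arithmetic: they contain a term involving the greatest common divisor of the two counts.
- We find the exact effect of selection. Choosing among $L$ nearly equal counts moves the z-score by $\sqrt{2(1-\rho)\log L}$ in either direction, where $\rho=(2/3)^k$. We also obtain the maximum over all $m\le M$ up to $o_P(1)$, and the supremum over all $m\ge1$ to first order.
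- We construct a test whose local power exceeds that of the test in [1] at the same bin width. It requires neither the null variance nor knowledge of the support.

The proofs have two parts. We first compare the estimators, conditionally on the predictions, with a Gaussian vector. We then split this vector into a smooth stationary process in $\log m$ and a remainder. By an equidistribution estimate, each coordinate of the remainder is nearly uncorrelated with all but a few others.

### 1.1 Related Work

**Sensitivity to binning.** The dependence of the estimated ECE on the bin count is well documented empirically [3, 4, 5], as is that of the Hosmer–Lemeshow test [6]. Kipnis [7] studies how power depends on a prespecified count. Chatterjee and Barber [8] avoid bins by using ranks. Their null standard error is of order $n^{-1/2}$, against $m^{1/2}/n$ for the binned estimator with $k=1$.

**Several resolutions.** Adaptive chi-square tests [9] and adaptive T-Cal [2] scan nested dyadic grids, for which the critical value is of order $\sqrt{\log\log M}$. The effect studied here comes from grids that are not nested. We know of no earlier joint limit law or extreme-value result for such grids in calibration testing.

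**Overlapping and incommensurate grids.** The gain from averaging over shifts of one grid is classical. It appears in overlapping batch means [10], with the same constant $2/3$, in averaged shifted histograms [11], and in chi-square tests with overlapping cells [12]. What is new here is the near independence of the remainders across bin counts, which drives both the selection effect and the variance estimator. Number-theoretic correlations between statistics on two grids were found in [13] for the cubic variation of fractional Brownian motion.

**Gaussian approximation and extremes.** Our comparison lemma combines exchangeable pairs for degenerate $U$-statistics [14] with the smooth maximum used in [15]. Koike [16] proves related bounds for quadratic forms. Normal limits for maxima of strongly dependent Gaussian sequences appear in [17].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|B|$ for the volume of a region or the size of a finite set, and $\{x\}$ for the fractional part. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ with $0<\alpha<1/2$. Positive constants $c,C$ may change between lines, but do not depend on $n$ or on the bin counts. For a smooth function $g$, let
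$$\|g\|_{(j)}=\sup_x\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}g(x)|,\qquad \|g\|_{(0)}=\sup_x|g(x)|.$$
Throughout,
$$\rho=(2/3)^k,\qquad \gamma(L)=\sqrt{2(1-\rho)\log L}.$$

## 2 Formulation

### 2.1 The Calibration Error and Its Estimator

Fix a classifier with $K$ classes and an integer $1\le k<K$. Let $Z\in[0,1]^k$ list its $k$ largest predicted probabilities in decreasing order. Let $Y\in\{0,1\}^k$ indicate which of these classes, if any, is correct. Put
$$U=Y-Z,\qquad F(z)=\mathbb E[U\mid Z=z],\qquad \theta=\mathrm{ECE}_{1:k}^2=\mathbb E\|F(Z)\|^2 .$$
We observe $n$ independent copies $(Z_a,U_a)$.

As in [1], *grid $m$* consists of the half-open cubes of side $1/(Km)$ with vertices in $(Km)^{-1}\mathbb Z^k$. Each cell has volume $w_m=(Km)^{-k}$. Let $B_m(z)$ be the cell containing $z$, and let $N(B)$ count the $Z_a$ in $B$. The debiased estimator is
$$T_m=\frac1n\sum_{B:\,N(B)\ge2}\frac1{N(B)-1}\sum_{a\ne b:\ Z_a,Z_b\in B}U_a^\top U_b ,$$
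where $B$ ranges over grid $m$.

Let $D$ be the interior of the support of $Z$, and define
$$v(z)=\|z\|_2^2-2\|z\|_3^3+\|z\|_2^4,\qquad \sigma_0^2=2\int_Dv(z)\,dz,$$
$$s_m=\frac{\sigma_0}{n\sqrt{w_m}},\qquad S_m=\frac{T_m-\theta}{s_m}.$$
In [1] the support is taken to be the whole truncated Weyl chamber. We allow any convex support and integrate over it.

For a calibrated model, [1] shows that $S_m$ is asymptotically standard normal. We use two properties of their interval $\mathcal C_m$. First, it contains zero exactly when $T_m<z_\alpha s_m$. Second, it equals $T_m\pm z_{\alpha/2}\hat\sigma_1/\sqrt n$ when $T_m$ exceeds both $z_\alpha s_m$ and $2z_{\alpha/2}\hat\sigma_1/\sqrt n$. Here $\hat\sigma_1^2$ is a plug-in estimator of
$$\sigma_1^2=\operatorname{Var}\big(2F(Z)^\top U-\|F(Z)\|^2\big).$$

### 2.2 The Overlap of Two Grids

Two estimators share the pairs of observations that lie together in a cell of both grids. This suggests the following definitions. Let $\nu$ be the probability measure on $D$ with density $2v/\sigma_0^2$, and put
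$$\omega_{m,m'}(z)=\frac{|B_m(z)\cap B_{m'}(z)|}{\sqrt{w_mw_{m'}}},\qquad \Gamma(m,m')=\int\omega_{m,m'}\,d\nu .$$
The kernel $\Gamma$ is an average of Gram matrices and has unit diagonal. Let $(X_m)_{m\ge1}$ be a centered Gaussian sequence with covariance $\Gamma$.

For intuition, take $k=1$ and $m'/m$ close to one. The two grids drift out of phase along the axis. Two equally long intervals, placed independently and uniformly around a point, overlap on average in $2/3$ of their length. If the ratio of their lengths is $\lambda\le1$, the average normalized overlap is
$$r(\lambda)=\sqrt\lambda\,(1-\lambda/3).$$

### 2.3 Averaging Across Bin Counts

For a set $W$ of $L$ nearly equal bin counts, define
$$\bar T=\frac1L\sum_{m\in W}T_m,\qquad \hat s^2=\frac{\rho}{1-\rho}\cdot\frac1L\sum_{m\in W}(T_m-\bar T)^2. \tag{1}$$
The *averaged test* rejects calibration when $\bar T>z_\alpha\hat s$. For $k=1$, the standard error $\hat s$ is $\sqrt2$ times the standard deviation of the estimates across bin counts.

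## 3 Theoretical Analysis

### 3.1 Joint Asymptotic Normality

The first condition is assumed throughout.

**Condition 3.1 (Regular density).** The set $D$ is convex, and $Z$ has a density $p$ that does not depend on $n$. On $D$, the function $\log p$ is locally Lipschitz. For some $\kappa\ge1$, with $d(z)=\operatorname{dist}(z,\partial D)$,
$$p(z)\ge d(z)^\kappa/\kappa,\qquad \|\nabla\log p(z)\|\le\kappa\, d(z)^{-\kappa}\quad\text{for almost every }z\in D.$$

The density may vanish or diverge polynomially at the boundary, as it does in the simulations of [1]. The next condition says that interior cells hold many observations.

**Condition 3.2 (Bin range).** We have $M=M_n\to\infty$ and $M^{k+\epsilon}\le n$ for some fixed $\epsilon>0$.

The last condition refers to a set $W=W_n$ of bin counts. It includes calibrated models, for which $\theta=0$.

**Condition 3.3 (Local miscalibration).** We have $F=\sqrt\theta\,h$, where $h$ is a fixed Hölder continuous function with $\mathbb E\|h(Z)\|^2=1$. Moreover, $0\le\theta=\theta_n\le s_m\log M$ for all $m\in W$.

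**Theorem 3.4 (Joint normal approximation).** *Fix $\delta\in(0,1)$ and let $W\subset[M^\delta,M]$. Under Conditions 3.1–3.3, there are $c,C>0$ such that every $g\in C^3(\mathbb R^W)$ with finite norms below satisfies*
$$\big|\mathbb Eg\big((S_m)_{m\in W}\big)-\mathbb Eg\big((X_m)_{m\in W}\big)\big|\le CM^{-c}\sum_{j=0}^3\|g\|_{(j)} .$$

The correlations take three different forms.

**Proposition 3.5 (Limiting correlations).** *Let $m\le m'$.*

*(a) If $m/m'\to\lambda$ and $|im+jm'|\to\infty$ for every fixed $(i,j)\in\mathbb Z^2\setminus\{0\}$, then $\Gamma(m,m')\to r(\lambda)^k$. For $\lambda=1$ the limit is $\rho$.*

*(b) Uniformly in $m\le m'$,*
$$\Gamma(m,m')=\left(r(m/m')+\frac{\gcd(m,m')^2}{3\,m^{1/2}\,m'^{3/2}}\right)^k+O\!\left(\frac1{\gcd(m,m')}\right).$$

*(c) For fixed $j\ge1$, as $m\to\infty$,*
$$\Gamma(m,m+j)\to\int\prod_{l=1}^k\big[1-2\{Kjz_l\}(1-\{Kjz_l\})\big]\,\nu(dz).$$

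For example, take a binary classifier with $D=(1/2,1)$. By part (c), the z-scores for $m$ and $m+1$ have limiting correlation $37/56$, whatever the density.

### 3.2 Choosing the Number of Bins

We begin with grids whose widths are asymptotically equal.

**Theorem 3.6 (Nearly equal bin counts).** *Let $L=|W|\to\infty$, $M=\max W$ and $\min W/M\to1$. Assume Conditions 3.1–3.3, and put $\bar S=L^{-1}\sum_{m\in W}S_m$. Then $\bar S\xrightarrow{d}\mathcal N(0,\rho)$, and*
$$\max_{m\in W}S_m=\bar S+\gamma(L)+o_P(1),\qquad \min_{m\in W}S_m=\bar S-\gamma(L)+o_P(1).$$
*The empirical distribution of $(S_m-\bar S)_{m\in W}$ converges weakly in probability to $\mathcal N(0,1-\rho)$, and its variance converges in probability to $1-\rho$.*

Thus a single data set produces a whole normal population of z-scores.

**Corollary 3.7 (Effect on the confidence interval).** *Consider the setting of Theorem 3.6.*

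*(a) If the model is calibrated, then with probability tending to one some $\mathcal C_m$, $m\in W$, excludes zero. The test that rejects when $\max_{m\in W}T_m/s_m>\gamma(L)+\sqrt\rho\,z_\alpha$ has limiting size $\alpha$.*

*(b) If $\theta/s_m=\gamma(L)+x+o(1)$ uniformly over $W$, for a fixed $x\in\mathbb R$, then*
$$P(0\in\mathcal C_m\text{ for some }m\in W)\to\Phi\big((z_\alpha-x)/\sqrt\rho\big).$$

In part (b), any prespecified grid detects the miscalibration with probability tending to one. A provider who chooses the grid can nevertheless conceal $\gamma(L)+O(1)$ standard errors, and no more.

The effect is substantial even for small $L$. Take $k=1$, $\alpha=0.05$, and twenty counts that pairwise satisfy Proposition 3.5(a) with $\lambda=1$. For a calibrated model, the limiting probability that some interval excludes zero is $1-\mathbb E\,\Phi(\sqrt3z_\alpha-\sqrt2\xi)^{20}$, with $\xi$ standard normal. This is about one quarter.

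Over a wider range of counts, the shared component also varies. Let $G$ be the continuous centered stationary Gaussian process with
$$\operatorname{Cov}(G(u),G(u'))=r(e^{-|u-u'|})^k .$$

**Theorem 3.8 (A range of bin counts).** *Suppose that the model is calibrated and Conditions 3.1 and 3.2 hold.*

*(a) For fixed $\Lambda>1$,*
$$\max_{M/\Lambda<m\le M}S_m-\gamma(M)\xrightarrow{d}\sup_{0\le u\le\log\Lambda}G(u).$$

*(b) Over all counts up to $M$,*
$$\max_{1\le m\le M}S_m=\sqrt{2(1-\rho)\log M}+\sqrt{\rho\log\log M}+o_P(1).$$

*(c) Fix $\delta\in(0,1)$. Split $(M^\delta,M]$ into $\lceil(1-\delta)\log^2M\rceil$ intervals of equal logarithmic length, and average $S_m$ over each. The largest average is $\sqrt{2\rho\log\log M}+o_P(1)$.*

*The same statements hold with $-S_m$ in place of $S_m$.*

Part (c) shows that averaging before scanning restores the iterated-logarithm scale.

To first order, Condition 3.2 can be removed. Cells with a bounded number of observations then matter. For $\lambda>0$ and $\omega\in[0,1]$, let $N_0,N_1,N_2$ be independent Poisson variables with means $\lambda\omega$, $\lambda(1-\omega)$ and $\lambda(1-\omega)$. Put
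$$\phi(\lambda,\omega)=\mathbb E\,\frac{\lambda^2\omega}{(1+N_0+N_1)(1+N_0+N_2)},\qquad \phi(\infty,\omega)=\omega .$$
Let $\Omega$ be a product of $k$ independent $\mathrm{Beta}(2,1)$ variables, and define
$$\Psi(\tau)=\int\big[\phi(\tau p(z),1)-\mathbb E\,\phi(\tau p(z),\Omega)\big]\,\nu(dz),\qquad 0<\tau\le\infty .$$
Note that $\Psi(\infty)=1-\rho$.

**Theorem 3.9 (Unrestricted choice).** *Suppose that the model is calibrated and Condition 3.1 holds. If $M\to\infty$ and $M^k=o(n)$, then $\max_{m\le M}S_m/\gamma(M)\to_p1$. Moreover,*
$$\frac{\sup_{m\ge1}S_m}{\sqrt{\log n}}\to_p\Big(\frac2k\,\sup_{\tau>0}\Psi(\tau)\Big)^{1/2}.$$

### 3.3 The Averaged Test

**Theorem 3.10 (Averaging and self-normalization).** *In the setting of Theorem 3.6, the statistics in (1) satisfy*
$$\hat s/s_M\to_p\sqrt\rho,\qquad (\bar T-\theta)/\hat s\xrightarrow{d}\mathcal N(0,1).$$
*If $\theta/s_M\to\Delta\in[0,\infty)$, the averaged test has limiting power $\Phi\big((3/2)^{k/2}\Delta-z_\alpha\big)$. The test based on any prespecified $m\in W$ has limiting power $\Phi(\Delta-z_\alpha)$.*

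At a given bin width, $\Delta$ is proportional to $n$. For $k=1,2,3$, the averaged test therefore needs about $82\%$, $67\%$ and $54\%$ of the observations for the same local power. The bias of $\bar T$ is the average of the biases of the $T_m$, so this gain does not come from coarser bins.

### 3.4 A Fixed Miscalibrated Model

Away from calibration, the choice of grid is harmless. The following conditions are those of [1], strengthened by logarithmic factors.

**Theorem 3.11 (Validity after selection).** *Let $F$ be fixed and Hölder continuous with exponent $\beta\le1$, and suppose $\theta>0$ and $\sigma_1>0$. Let $\min W\gg n^{1/(4\beta)}$, and let $M=\max W$ satisfy $M^k\log M=o(n)$. Suppose that in each of these grids every cell of positive probability has probability at least $3\log n/n$. Then, for any data-dependent $\hat m\in W$,*
$$P(\theta\in\mathcal C_{\hat m})\to1-\alpha .$$

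The proofs are in Appendix A.

## 4 Discussion

The two regimes identified in [1] respond differently to the choice of bins. For a fixed miscalibrated model, all admissible grids give the same interval to first order. Near calibration, a fraction $1-(2/3)^k$ of the variance comes from the position of the cell boundaries, and almost every new bin count draws this part again. A claim that an interval touches zero should therefore rest on a count fixed in advance, or on an average over counts.

Our results are asymptotic and concern cubic bins. We have not treated the simplicial bins used in [1] for $k=K$, equal-mass bins, or the $\ell_1$ ECE. The second-order term in Theorem 3.9 also remains open.

## References

[1] Y. Sun, P. Chaudhari, I. J. Barnett and E. Dobriban. A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.

[2] D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. *JMLR*, 2023.

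[3] J. Nixon et al. Measuring calibration in deep learning. *CVPR Workshops*, 2019.

[4] R. Roelofs, N. Cain, J. Shlens and M. C. Mozer. Mitigating bias in calibration error estimation. *AISTATS*, 2022.

[5] I. Arrieta-Ibarra, P. Gujral, J. Tannen, M. Tygert and C. Xu. Metrics of calibration for probabilistic predictions. *JMLR*, 2022.

[6] A. Henzi, M. Puke, T. Dimitriadis and J. Ziegel. A safe Hosmer–Lemeshow test. arXiv:2203.00426.

[7] A. Kipnis. Why constants matter in distribution testing: From uniformity to calibration. arXiv:2607.08378.

[8] A. Chatterjee and R. F. Barber. A ranking approach for measuring calibration. arXiv:2609.13100.

[9] Yu. I. Ingster. Adaptive chi-square tests. *J. Math. Sci.*, 2000.

[10] M. S. Meketon and B. Schmeiser. Overlapping batch means: Something for nothing? *Winter Simulation Conference*, 1984.

[11] D. W. Scott. Averaged shifted histograms. *Ann. Statist.*, 1985.

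[12] P. Hall. Tailor-made tests of goodness of fit. *JRSS B*, 1985.

[13] K. Burdzy, D. Nualart and J. Swanson. Joint convergence along different subsequences of the signed cubic variation of fractional Brownian motion. *Probab. Theory Related Fields*, 2014.

[14] C. Döbler and G. Peccati. Quantitative de Jong theorems in any dimension. *Electron. J. Probab.*, 2017.

[15] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.

[16] Y. Koike. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.*, 2019.

[17] Y. Mittal and D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.*, 1975.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

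[19] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.

[20] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

[21] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[22] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

## Appendix A: Proofs

Sections A.1–A.3 establish the normal approximation. Sections A.4 and A.5 study the Gaussian sequence $X$. The remaining sections deduce the other results. The Slepian, Sudakov–Fernique and Borell–TIS inequalities are used in their standard forms [22, Chapter 2].

### A.1 Preliminary Calculations

Write $F_a=F(Z_a)$ and $\varepsilon_a=U_a-F_a$. Given $\mathbf Z=(Z_1,\dots,Z_n)$, the $\varepsilon_a$ are independent and centered, with $\|\varepsilon_a\|\le2$. Their covariance matrices are $\Sigma_a=\operatorname{diag}(\pi_a)-\pi_a\pi_a^\top$, where $\pi_a=Z_a+F_a$. Hence
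$$\operatorname{tr}(\Sigma_a\Sigma_b)=v(z)+O(\|\pi_a-z\|+\|\pi_b-z\|). \tag{2}$$

For an $n\times n$ matrix $A$ and $x,y\in(\mathbb R^k)^n$, write $\langle x,Ay\rangle=\sum_{a,b}A_{ab}\,x_a^\top y_b$. Call $A$ *admissible* if it is symmetric and entrywise nonnegative, with zero diagonal and row sums at most one. Then $\|A\|_{\rm op}\le1$.

Let $(A_m)_{ab}=1/(N(B)-1)$ if $a\ne b$ and $Z_a,Z_b$ lie in the same cell $B$ of grid $m$. Set all other entries to zero. Then $A_m$ is admissible and $nT_m=\langle U,A_mU\rangle$. Each cell contributes at most $2$ to $\|A_m\|_F^2$. With $c_m=1/(ns_m)=\sqrt{w_m}/\sigma_0$, it follows that
$$c_m\|A_m\|_F\le C,\qquad \|A_m\|_F^2\le n. \tag{3}$$
Row $a$ of $A_m$ sums to one unless $Z_a$ is alone in its cell. Therefore
$$\sum_a\|F_a\|^2-\langle F,A_mF\rangle=\frac12\sum_{a,b}(A_m)_{ab}\|F_a-F_b\|^2+\sum_{a\text{ alone}}\|F_a\|^2 . \tag{4}$$

We apply the Hanson–Wright inequality [18] to each of the $k$ coordinates. Conditionally on $\mathbf Z$, it gives
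$$P\big(|\langle\varepsilon,A\varepsilon\rangle-\mathbb E\langle\varepsilon,A\varepsilon\rangle|>x\big)\le2k\exp\Big(-c\min\Big\{\frac{x^2}{\|A\|_F^2},\frac{x}{\|A\|_{\rm op}}\Big\}\Big). \tag{5}$$
For admissible $A,A'$, the conditional means vanish and
$$\operatorname{Cov}\big(\langle\varepsilon,A\varepsilon\rangle,\langle\varepsilon,A'\varepsilon\rangle\mid\mathbf Z\big)=2\sum_{a,b}A_{ab}A'_{ab}\operatorname{tr}(\Sigma_a\Sigma_b). \tag{6}$$

### A.2 Gaussian Comparison for Quadratic Forms

**Lemma A.1.** *Let $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^k$ be independent and centered, with norms at most $2$. For $j\le J$, let $Q_j=c_j\langle\varepsilon,A_j\varepsilon\rangle$, where $A_j$ is admissible, $c_j>0$ and $c_j\|A_j\|_F\le C_0$. Put*
$$\iota=\max_{j,a}c_j\Big(\sum_b(A_j)_{ab}^2\Big)^{1/2}.$$
*Let $X'$ be a centered Gaussian vector whose covariance differs from that of $Q$ by at most $\eta$ in each entry. Then for $q\ge3$ and every $g\in C^3$ with bounded derivatives,*
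$$|\mathbb Eg(Q)-\mathbb Eg(X')|\le C\Big[\|g\|_{(2)}\big(\eta+J^{2/q}\max_jc_j\big)+\|g\|_{(3)}J^{3/q}\,n\iota^3\Big],$$
*where $C$ depends only on $q$, $k$ and $C_0$.*

*Proof.* Put $u_{ja}=\sum_b(A_j)_{ab}\varepsilon_b$. Then $\|u_{ja}\|\le2$, and Hoeffding's inequality gives
$$\|u_{ja}\|_{L^q}\le C\Big(\sum_b(A_j)_{ab}^2\Big)^{1/2}. \tag{7}$$
Replacing $\varepsilon_a$ by an independent copy $\varepsilon_a'$ changes $Q_j$ by $d_{aj}=2c_j(\varepsilon_a'-\varepsilon_a)^\top u_{ja}$. We have $\sum_a\mathbb E[d_{aj}\mid\varepsilon]=-2Q_j$. Each pair $(Q,Q+d_a)$ is exchangeable, so $\mathbb E[d_{aj}(f(Q+d_a)+f(Q))]=0$ for continuous $f$. Summing over $a$ gives
$$\mathbb E[Q_jf(Q)]=\tfrac14\sum_a\mathbb E\big[d_{aj}\big(f(Q+d_a)-f(Q)\big)\big]. \tag{8}$$

With $H_a=\operatorname{Cov}(\varepsilon_a)+\varepsilon_a\varepsilon_a^\top$, define
$$V_{jj'}=\tfrac14\sum_a\mathbb E[d_{aj}d_{aj'}\mid\varepsilon]=c_jc_{j'}\sum_au_{ja}^\top H_au_{j'a}.$$
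Taking $f$ linear in (8) shows that $\mathbb EV=\operatorname{Cov}(Q)$.

Take $X'$ independent of everything else, and differentiate $\mathbb Eg(\sqrt t\,Q+\sqrt{1-t}\,X')$ in $t$. Use (8) and Taylor's formula for the term containing $Q$, and Gaussian integration by parts for the term containing $X'$. Integration over $t\in(0,1)$ yields
$$|\mathbb Eg(Q)-\mathbb Eg(X')|\le\|g\|_{(2)}\Big(\eta+\mathbb E\max_{j,j'}|V_{jj'}-\mathbb EV_{jj'}|\Big)+\|g\|_{(3)}\sum_a\mathbb E\max_j|d_{aj}|^3 .$$
By (7), the last sum is at most $CJ^{3/q}n\iota^3$.

It remains to bound the fluctuations of $V$. Fix $j,j'$ and abbreviate the corresponding objects by $A,A',u,u'$. Resample $\varepsilon_b$ and put $e=\varepsilon_b'-\varepsilon_b$. Since $u_b$ and $u_b'$ do not involve $\varepsilon_b$, the sum $\sum_au_a^\top H_au_a'$ changes by
$$u_b^\top(H_b^{\rm new}-H_b)u_b'+e^\top\sum_aA_{ab}H_au_a'+e^\top\sum_aA'_{ab}H_au_a+\sum_aA_{ab}A'_{ab}\,e^\top H_ae .$$
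The vectors $e,u_b'$ and the matrices $H_a$ are bounded, and $A,A'$ have operator norm at most one. So the squares of these changes, summed over $b$, are at most
$$C\Big(\sum_a\|u_a\|^2+\sum_a\|u_a'\|^2+\|A\|_F^2\Big).$$
The $L^q$ Efron–Stein inequality [19, Theorem 2] bounds the centered $L^q$ norm of the sum by $C\sqrt q$ times the $L^q$ norm of the square root of this expression. By (7) and Minkowski's inequality,
$$\|V_{jj'}-\mathbb EV_{jj'}\|_{L^q}\le Cc_jc_{j'}(\|A_j\|_F+\|A_{j'}\|_F)\le C\max_jc_j .$$
Taking the maximum over $J^2$ pairs costs a factor $J^{2/q}$. ∎

### A.3 Proof of Theorem 3.4

We may assume that $M$ is large.

**Step 1: Cell counts.** Fix $\zeta>0$ with $\zeta\kappa\le\min(\delta,\epsilon,1)/8$, and put $t=M^{-\zeta}$. Call a cell *good* if it is contained in $D_t=\{z\in D:d(z)\ge t\}$. The other cells meeting $D$ lie within $2t$ of $\partial D$. By convexity, their total volume in any one grid is at most $Ct$.

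On a good cell, $p\ge cM^{-\zeta\kappa}$ and $\log p$ varies by at most $CM^{-\delta/2}$. The expected count of a good cell is at least $cM^{3\epsilon/4}$.

Let $\mathcal E$ be the event on which $|n^{-1}\sum_a\|h(Z_a)\|^2-1|\le n^{-1/4}$ and
$$|N(B\cap B')-nP(Z\in B\cap B')|\le M^{-\epsilon/4}\,nP(Z\in B') \tag{9}$$
for all $m\le m'$ in $W$, all good $B$ in grid $m$, and all good $B'$ in grid $m'$. By Bernstein's inequality, each instance of (9) fails with probability at most $2\exp(-cM^{\epsilon/4})$. The number of instances is polynomial in $M$. With Hoeffding's inequality for the first requirement, this gives $P(\mathcal E^c)\le C/M$. From now on, condition on $\mathbf Z\in\mathcal E$.

**Step 2: Reduction to good cells.** Let $A_m^\circ$ retain the blocks of $A_m$ that belong to good cells, and put $Q_m=c_m\langle\varepsilon,A_m^\circ\varepsilon\rangle$. Then
$$S_m-Q_m=c_m\big(\langle F,A_mF\rangle-n\theta\big)+2c_m\langle F,A_m\varepsilon\rangle+c_m\langle\varepsilon,(A_m-A_m^\circ)\varepsilon\rangle .$$
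Condition 3.3 says that $c_mn\theta\le\log M$. Let $\beta$ be the Hölder exponent of $h$. At most $(Km)^k$ points are alone in their cells, so (4) bounds the first term in absolute value by
$$C\log M\,\big(n^{-1/4}+m^{-2\beta}+m^k/n\big).$$
The second term is sub-Gaussian with variance proxy $Cc_m^2n\theta\le Cc_m\log M$. For the third term, apply (5) with $c_m\|A_m-A_m^\circ\|_F\le C\sqrt t$ and $c_m\le CM^{-\delta/2}$. A union bound now gives
$$P\Big(\max_{m\in W}|S_m-Q_m|>M^{-c}\Bigm|\mathbf Z\Big)\le C/M . \tag{10}$$

**Step 3: Covariances.** Let $m\le m'$, and let $B,B'$ be intersecting good cells of the two grids. For any $z\in B\cap B'$, Step 1 gives
$$N(B\cap B')=np(z)\big(|B\cap B'|+O(M^{-c})w_{m'}\big),\qquad N(B)=np(z)w_m\big(1+O(M^{-c})\big),$$
and likewise for $N(B')$. Also $\theta\le CM^{-c}$. By (2), the contribution of $(B,B')$ to the sum in (6) is
$$\frac{\sum_{a\ne b:\,Z_a,Z_b\in B\cap B'}\operatorname{tr}(\Sigma_a\Sigma_b)}{(N(B)-1)(N(B')-1)}=\frac{v(z)|B\cap B'|^2+O(M^{-c})w_{m'}^2}{w_mw_{m'}} .$$
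There are at most $2^k/w_{m'}$ such pairs. Multiply by $2c_mc_{m'}=2\sqrt{w_mw_{m'}}/\sigma_0^2$ and sum. The errors total $O(M^{-c})$. The main terms give $\int\omega_{m,m'}\,d\nu$ over all of $D$ except a set of volume $O(t)$. Since $0\le\omega_{m,m'}\le1$,
$$\operatorname{Cov}(Q_m,Q_{m'}\mid\mathbf Z)=\Gamma(m,m')+O(M^{-c}).$$

**Step 4: Comparison.** For the matrices $A_m^\circ$ we have $\iota^2\le CM^{\zeta\kappa}/n$, so $n\iota^3\le CM^{-1/4}$. Apply Lemma A.1 with $J\le M$ and a sufficiently large fixed $q$. Together with (10) and the bound on $P(\mathcal E^c)$, this proves the theorem. ∎

**Transfer of limits.** Consider a fixed number of statistics whose norms $\|\cdot\|_{(j)}$, $j=1,2,3$, are bounded by a power of $\log M$. Compose them with a smooth compactly supported function and apply Theorem 3.4. This shows that any joint limit law they have under $X$ also holds under $S$.

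This covers averages, and the statistics $L^{-1}\sum_mf(x_m-\bar x)$ when $f$ has three bounded continuous derivatives. It also covers maxima. Indeed, with $\xi=\log^2M$, the function $\xi^{-1}\log\sum_me^{\xi x_m}$ is within $1/\log M$ of $\max_mx_m$, and its $j$th norm is at most $C\xi^{j-1}$. The same applies to minima and to maxima of block averages, with any deterministic centering.

### A.4 Overlap Calculations and Proof of Proposition 3.5

Let $\lambda=m/m'\le1$. Measuring the overlap on each side of $z_l$ gives
$$\omega_{m,m'}(z)=\prod_{l=1}^k\chi_\lambda(\{Kmz_l\},\{Km'z_l\}),\qquad \chi_\lambda(x,y)=\frac{\min(x,\lambda y)+\min(1-x,\lambda(1-y))}{\sqrt\lambda}.$$
Here $0\le\chi_\lambda\le1$, and
$$\iint_{[0,1]^2}\chi_\lambda=\frac2{\sqrt\lambda}\int_0^\lambda(1-t)(1-t/\lambda)\,dt=r(\lambda).$$
As $\lambda\to1$, the function $\chi_\lambda(x,y)$ tends uniformly to $1-|x-y|$.

For measurable $f:[0,1]\to[0,1]$ and $r\in[0,1]$, we have
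$$\Big|\int\prod_{l=1}^kf(z_l)\,\nu(dz)-r^k\Big|\le C\sup_I\Big|\int_I(f-r)\Big|, \tag{11}$$
where $I$ ranges over subintervals of $[0,1]$. To see this, write the difference of the products as $\sum_lr^{l-1}(f(z_l)-r)\prod_{l'>l}f(z_{l'})$. In the $l$th term, integrate first over $z_l$. Each line meets $D$ in an interval and $v$ is a polynomial, so integration by parts gives (11).

For an integer $H\ge1$, call $m$ and $m'$ *$H$-resonant* if $|im+jm'|<H^2$ for some integers $(i,j)\ne(0,0)$ with $|i|,|j|\le H$.

**Lemma A.2.** *Each $m\ge H^2$ is $H$-resonant with at most $6H^4$ integers. If $m\le m'$ are not $H$-resonant, then $|\Gamma(m,m')-r(m/m')^k|\le C/H$.*

*Proof.* If $m\ge H^2$, a resonance requires $j\ne0$, and we may take $j>0$. There are at most $3H^2$ such pairs $(i,j)$. Each allows at most $2H^2$ values of $m'$.

For the second claim, let $\mu$ be the image of Lebesgue measure on $I$ under $z\mapsto(\{Kmz\},\{Km'z\})$. The Erdős–Turán–Koksma inequality [20, Theorem 1.21], extended from point sets to measures by approximation, states that every axis-parallel rectangle $R\subset[0,1)^2$ satisfies
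$$\big|\mu(R)-|I|\,|R|\big|\le\frac CH+C\sum_{0<\max(|i|,|j|)\le H}\frac{|\hat\mu(i,j)|}{\max(1,|i|)\max(1,|j|)}.$$
Here $|\hat\mu(i,j)|\le1/|im+jm'|\le H^{-2}$, so the right side is at most $C/H$.

Since $\min(x,\lambda y)=\int_0^\lambda\mathbf 1\{x>t,\ y>t/\lambda\}\,dt$, the function $\chi_\lambda$ is a mixture of indicators of rectangles with total weight $2\sqrt\lambda\le2$. Hence $\big|\int\chi_\lambda\,d\mu-|I|\,r(\lambda)\big|\le C/H$. Now apply (11). ∎

*Proof of Proposition 3.5.* Part (a) follows from Lemma A.2, because for every fixed $H$ the pair is eventually not $H$-resonant.

For (b), put $g=\gcd(m,m')$, $i=m/g$ and $j=m'/g$. The one-dimensional overlap has period $1/(Kg)$. Rescale one period to $[0,1]$, so that the two grids divide it into $i$ and $j$ equal intervals. The mean normalized overlap is $\sqrt{ij}\sum_{I,I'}|I\cap I'|^2$.

The $i-1$ interior points of the coarser partition cut distinct intervals of the finer one. Since $i$ and $j$ are coprime, the relative positions of the cuts are $1/i,\dots,(i-1)/i$ in some order. The mean is therefore
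$$\frac{\sqrt{ij}}{j^2}\Big(j-2\sum_{l=1}^{i-1}\frac li\Big(1-\frac li\Big)\Big)=\frac{\sqrt{ij}}{j^2}\Big(j-\frac{i^2-1}{3i}\Big)=r(i/j)+\frac1{3i^{1/2}j^{3/2}} .$$
With this value of $r$, the right side of (11) is $O(1/g)$ by periodicity.

For (c), put $x_l=\{Kmz_l\}$. By the Riemann–Lebesgue lemma, the law of $(z,x)$ under $\nu$ converges to the product of $\nu$ and the uniform law. The second phase is $\{x_l+t_l\}$, where $t_l=\{Kjz_l\}$. The claim follows from
$$\int_0^1\big(1-|x-\{x+t\}|\big)\,dx=1-2t(1-t).\qquad∎$$

### A.5 The Smooth Component and the Remainder

Let $\mathbb W$ be an isonormal Gaussian process on $L^2(D\times\mathbb R^k,\nu\otimes\mathrm{Leb})$. Define
$$e_m(z,y)=w_m^{-1/2}\,\mathbf 1\{z+y\in B_m(z)\},\qquad \bar e_m(z,y)=w_m^{-1/2}\prod_{l=1}^k(1-Km|y_l|)_+ .$$
The second function is the average of the first over the position of $z$ within its cell. It makes sense for all real $m>0$. By Section A.4, we may realize both $X$ and $G$ on one probability space as
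$$X_m=\mathbb W(e_m),\qquad G(\log m)=\mathbb W(\bar e_m).$$
Put $R_m=X_m-G(\log m)$.

We have $r(e^{-|u|})=2/3-u^2/4+O(|u|^3)$, so $\mathbb E(G(u)-G(u'))^2\le C|u-u'|^2$. By the Kolmogorov–Chentsov theorem and scaling, $G$ has a continuous version satisfying
$$\mathbb E\sup_{0\le u\le t}|G(u)-G(0)|^4\le Ct^4 . \tag{12}$$
We also use [21, Theorem 8.2.7]. If a standard stationary Gaussian process has correlation $1-cu^2+o(u^2)$ at zero and $o(1/\log u)$ at infinity, then its supremum over $[0,t]$ is $\sqrt{2\log t}+o_P(1)$. The covariance of $G$ decays exponentially, so
$$\sup_{0\le u\le t}G(u)=\sqrt{2\rho\log t}+o_P(1),\qquad t\to\infty . \tag{13}$$

**Lemma A.3.** *Let $W$ consist of $L$ integers, all at least $L$. Then $\operatorname{Var}(R_m)=1-\rho+O(1/L)$ for $m\in W$, and*
$$\frac1{L^2}\sum_{m,m'\in W}|\operatorname{Cov}(R_m,R_{m'})|\le CL^{-1/5}. \tag{14}$$
*For each $x>0$ and all $L\ge L_0(x)$,*
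$$P\Big(\big|\max_{m\in W}R_m-\gamma(L)\big|>x\Big)\le(\log L)^{-3}. \tag{15}$$

*Proof.* Let $\lambda=\min(m,m')/\max(m,m')$. The covariance of $X_m$ and $G(\log m')$ is obtained from $\Gamma(m,m')$ by averaging $\chi_\lambda$ over the phase of grid $m'$. The resulting function of $z_l$ has period $1/(Km)$ and mean $r(\lambda)$. By (11), this covariance is $r(\lambda)^k+O(1/m)$. Hence
$$\operatorname{Cov}(R_m,R_{m'})=\Gamma(m,m')-r(\lambda)^k+O(1/L).$$
This gives the variance. Lemma A.2 with $H=\lfloor L^{1/5}\rfloor$ gives (14).

A union bound shows that $\max_WR_m$ exceeds $\gamma(L)+x$ with probability at most $Ce^{-cx\sqrt{\log L}}$.

For the lower tail, take $H=\lceil\log^2L\rceil$. Greedy selection and Lemma A.2 give $L'\ge L/(6H^4+1)$ elements of $W$ whose pairwise correlations are at most $\eta=C/H$. By Slepian's inequality, the maximum of the standardized $R_m$ stochastically dominates
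$$\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\max_{1\le j\le L'}\xi_j ,$$
where the $\xi_j$ are independent standard normal variables. The first term is below $-x/4$ with probability at most $e^{-cx^2\log^2L}$. For large $L$,
$$P\Big(\max_j\xi_j\le\sqrt{2\log L}-x/4\Big)\le\exp\Big(-L'\,\Phi\big(x/4-\sqrt{2\log L}\big)\Big)\le1/L ,$$
since the quantity $L'\,\Phi(x/4-\sqrt{2\log L})$ is at least $e^{cx\sqrt{\log L}}$. Finally, $(\eta+1/L)\sqrt{\log L}\to0$, so the factor $\sqrt{1-\eta}$ and the standardization change the bound by $o(1)$. This proves (15). ∎

### A.6 Proofs of Theorem 3.6, Corollary 3.7 and Theorem 3.10

For large $n$ we have $\min W\ge L$. By stationarity and continuity,
$$\max_{m\in W}|G(\log m)-G(\log M)|\to_p0 .$$
By (14), the average of the $R_m$ tends to zero in probability. Hence
$$\bar X=G(\log M)+o_P(1),\qquad \max_{m\in W}|X_m-\bar X-R_m|\to_p0 .$$
Applying (15) to $R$ and $-R$ gives the claims about the maximum and minimum for $X$.

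Let $f$ be bounded, with three bounded continuous derivatives. For a Gaussian pair, Gebelein's inequality gives
$$|\operatorname{Cov}(f(R_m),f(R_{m'}))|\le\|f\|_\infty^2\,|\operatorname{Corr}(R_m,R_{m'})|.$$
By (14), $L^{-1}\sum_mf(X_m-\bar X)$ therefore converges in probability to the integral of $f$ against $\mathcal N(0,1-\rho)$.

All these limits transfer to $S$ by Section A.3. By (3), (5) and (10), $L^{-1}\sum_mS_m^4=O_P(1)$, so the empirical variance converges as well. This proves Theorem 3.6.

Corollary 3.7 follows because $0\in\mathcal C_m$ exactly when $S_m+\theta/s_m<z_\alpha$.

For Theorem 3.10, note that $(T_m-\theta)/s_M=(s_m/s_M)S_m$, and that $s_m/s_M\to1$ uniformly over $W$. Theorem 3.6 then gives $(\bar T-\theta)/s_M\xrightarrow{d}\mathcal N(0,\rho)$ and $\hat s^2/s_M^2\to_p\rho$. The power of the averaged test follows. The power for a single grid follows from Theorem 3.4. ∎

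### A.7 Proof of Theorem 3.8

Put $\ell=\log M$. Let $u^*=\log\Lambda$ in part (a), and $u^*=(1-\delta)\ell$ in parts (b) and (c). Split $(Me^{-u^*},M]$ into $\lceil u^*\ell\rceil$ blocks of equal logarithmic length.

There are $O(\ell^2)$ blocks, each of logarithmic length $(1+o(1))/\ell$. If a block contains $m$ and has $L$ integers, then $\log L=\log m+O(\log\ell)$. Hence $\gamma(L)=\gamma(m)+o(1)$ uniformly.

By (15) and a union bound, the maximum of $R$ on each block is $\gamma(L)+o_P(1)$, simultaneously over the blocks. By (12), the largest oscillation of $G$ on a block is $o_P(1)$. Therefore
$$\max_{Me^{-u^*}<m\le M}X_m=\sup_{0\le u\le u^*}\big\{G(\ell-u)+\gamma(Me^{-u})\big\}+o_P(1). \tag{16}$$
The process $u\mapsto G(\ell-u)$ has the law of $G$. Also,
$$cu/\sqrt\ell\le\gamma(M)-\gamma(Me^{-u})\le Cu/\sqrt\ell . \tag{17}$$
This proves (a) for $X$.

For (b), put $u_-=\sqrt\ell/\log\ell$ and $u_+=\sqrt\ell\,\log\ell$. By (13), the suprema of $G(\ell-u)$ over $[0,u_-]$ and over $[0,u_+]$ both equal $\sqrt{\rho\log\ell}+o_P(1)$. On $[0,u_-]$, the loss in (17) is $o(1)$. For $u>u_+$, the loss is at least $c\log\ell$, whereas the supremum of $G$ over the whole range is $O_P(\sqrt{\log\ell})$. Thus (16) equals
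$$\gamma(M)+\sqrt{\rho\log\ell}+o_P(1).$$

For (c), (14) shows that each block average of $R$ has variance $O(M^{-c})$. So all these averages are simultaneously $o_P(1)$. By (12) and (13), the largest block average of $X$ is $\sqrt{2\rho\log\ell}+o_P(1)$.

These conclusions transfer to $S$. To finish (b), we must control the counts $m\le M^\delta$, and we are free to choose $\delta$. Put $x=\gamma(M)/2$. By (3) and (5),
$$P\Big(\max_{m\le M^\delta}|S_m|>x\Big)\le2kM^\delta e^{-cx^2}+2k\sum_{m\ge1}e^{-cxm^{k/2}},$$
where $c$ does not depend on $\delta$. The right side tends to zero if $\delta$ is small enough. The statements for $-S$ follow because $X$ is symmetric. ∎

### A.8 Proof of Theorem 3.9

Here $F=0$, so $S_m=c_m\langle\varepsilon,A_m\varepsilon\rangle$. If $N$ is Poisson with mean $\lambda$, then $\mathbb E[\lambda^2/(1+N)^2]\le2$, and $\lambda/(1+N)\to1$ in $L^2$ as $\lambda\to\infty$. Hence $\phi$ is bounded and continuous on $(0,\infty]\times[0,1]$, and $\Psi$ is continuous on $(0,\infty]$.

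**Step 1: Small and large counts.** By Theorem 3.8(b), the maximum over $m^k\le n^{3/4}$ is $(1+o_P(1))\gamma(n^{3/(4k)})$.

Next fix $\eta>0$ and put $x=\eta\sqrt{\log n}$. The second bound in (3), together with (5), gives
$$P(|S_m|>x)\le2k\big(n^{-c\eta^2m^k/n}+e^{-cxm^{k/2}}\big).$$
For each integer $j$, at most $n$ values of $m$ have $m^k/n\in[j,j+1)$. So the sum of these bounds over $m^k>\Lambda n$ tends to zero once $\Lambda$ is large enough in terms of $\eta$.

It remains to study $W=\{m:n^{3/4}<m^k\le M^k\}$, where $n^{7/8}\le M^k\le\Lambda n$. We will show that
$$\max_{m\in W}S_m=\max_{m\in W}\sqrt{2\Psi(nw_m)\log m}+o_P(\sqrt{\log n}). \tag{18}$$

**Step 2: Conditional covariances.** Let $\hat\Gamma(m,m')=\operatorname{Cov}(S_m,S_{m'}\mid\mathbf Z)$. Inserting or deleting one point changes the entries of $A_m$ by at most $3$ in total. By (6), moving one point therefore changes $\hat\Gamma(m,m')$ by at most $Cn^{-3/4}$. McDiarmid's inequality and a union bound give
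$$\max_{m,m'\in W}|\hat\Gamma(m,m')-\mathbb E\hat\Gamma(m,m')|\to_p0 .$$

Consider sequences in $W$ with $m/m'\to1$ and $nw_m\to\tau\in(0,\infty]$. Write $\Sigma(z)=\operatorname{diag}(z)-zz^\top$. Let $N_z,N_z'$ count the points of a sample of size $n-2$ that fall in $B_m(z),B_{m'}(z)$. By (6), $\mathbb E\hat\Gamma(m,m')$ equals
$$2c_mc_{m'}n(n-1)\int_D\mathbb E\Big[\frac1{(1+N_z)(1+N_z')}\Big]\int_{B_m(z)\cap B_{m'}(z)}\operatorname{tr}\big(\Sigma(z)\Sigma(z')\big)\,p(z')\,dz'\;p(z)\,dz .$$

Fix $t>0$. For large $n$, the part with $z\notin D_t$ is at most $Ct$. This follows from the Cauchy–Schwarz inequality, because the corresponding rows of $A_m$ belong to $O(t/w_m)$ cells.

On $D_t$, the density is uniformly continuous and bounded away from zero. If $\tau<\infty$, use the Poisson approximation of the counts in the intersection of the two cells and in their two differences. If $\tau=\infty$, use $nw_mp(z)/(1+N_z)\to1$ in $L^2$. Both hold uniformly on $D_t$. Letting $t\to0$, we obtain
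$$\mathbb E\hat\Gamma(m,m')=\int\phi\big(\tau p(z),\omega_{m,m'}(z)\big)\,\nu(dz)+o(1).$$

Now put $H=\lceil\log n\rceil$, and suppose that $m,m'$ are not $H$-resonant. By the Riemann–Lebesgue lemma, the $2k$ phases $\{Kmz_l\},\{Km'z_l\}$ are asymptotically uniform and independent, both of each other and of $z$. For independent uniform $x,y$, the variable $1-|x-y|$ has the $\mathrm{Beta}(2,1)$ law. So $(z,\omega_{m,m'}(z))$ converges in law to $(z,\Omega)$, with $\Omega$ independent of $z$. Since $\omega_{m,m}=1$,
$$\hat\Gamma(m,m)+\hat\Gamma(m',m')-2\hat\Gamma(m,m')=2\Psi(nw_m)+o_P(1). \tag{19}$$
The values $nw_m$ lie in a compact subset of $(0,\infty]$. A subsequence argument therefore shows that (19) holds uniformly over nonresonant pairs in $W$ with $|\log(m/m')|\le2/\log n$.

**Step 3: The maximum.** Given $\mathbf Z$, let $X'$ be centered Gaussian with covariance $\hat\Gamma$. Split $W$ into blocks of logarithmic length $(1+o(1))/\log n$. By Lemma A.2 and greedy coloring, each block splits into at most $6H^4+1$ classes in which distinct elements are not resonant.

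For a class $W'$ containing $m$, compare $X'$ with independent normal variables. By (19) and the Sudakov–Fernique inequality, applied in both directions,
$$\mathbb E\Big[\max_{W'}X'\Bigm|\mathbf Z\Big]=\sqrt{2\Psi(nw_m)\log|W'|}+o_P(\sqrt{\log n}),$$
uniformly over the classes. Every class has $|W'|\le m$, and every block has a class with $\log|W'|\ge\log m-O(\log\log n)$.

The variances are bounded by (3), and the number of classes is at most a power of $\log n$. By the Borell–TIS inequality, all class maxima are within $O_P(\sqrt{\log\log n})$ of their conditional means. This proves (18) for $X'$.

Finally, $\iota\le\max_Wc_m\le Cn^{-3/8}$, so $n\iota^3\le Cn^{-1/8}$. Apply Lemma A.1 conditionally on $\mathbf Z$, with $\eta=0$, $q=100$ and the smooth maximum. This transfers (18) to $S$.

**Step 4: Conclusion.** For the first assertion, pass to subsequences. If $M^k<n^{7/8}$, use Theorem 3.8(b). Otherwise use (18), noting that $M^k=o(n)$ implies $\Psi(nw_m)\to1-\rho$ uniformly over $W$.

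For the second assertion, take $M=\lfloor(\Lambda n)^{1/k}\rfloor$. Then
$$\max_{m\in W}\frac{\Psi(nw_m)\log m}{\log n}\to\frac1k\sup_{\tau\ge1/(K^k\Lambda)}\Psi(\tau).$$
This supremum is at least $1-\rho$, so the small counts do not affect the limit. Let $\eta\to0$ and $\Lambda\to\infty$ in Step 1. ∎

### A.9 Proof of Theorem 3.11

The probability that some point is alone in its cell, in some grid of $W$, is at most $Mn\exp(-3(n-1)\log n/n)$, which tends to zero. Outside this event, (4) gives
$$nT_m=\sum_a\big(2F_a^\top U_a-\|F_a\|^2\big)+O(nm^{-2\beta})+2\langle\varepsilon,(A_m-I)F\rangle+\langle\varepsilon,A_m\varepsilon\rangle .$$
Each entry of $(A_m-I)F$ has norm $O(m^{-\beta})$. By Hoeffding's inequality, the third term is $O_P\big((\min W)^{-\beta}\sqrt{n\log M}\big)$, uniformly over $W$. By (5), the fourth term is uniformly $O_P(\sqrt{M^k\log M})$.

Thus the last three terms are uniformly $o_P(\sqrt n)$. The first term does not depend on $m$, so
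$$\sqrt n\,(T_{\hat m}-\theta)\xrightarrow{d}\mathcal N(0,\sigma_1^2).$$

Let $\bar U_a$ be the mean of the residuals in the cell containing $Z_a$. The variance estimator of [1] can be written as
$$\hat\sigma_1^2=\frac1n\sum_a\Big[\|\bar U_a\|^4+4\big(\bar U_a^\top(U_a-\bar U_a)\big)^2\Big]-\Big(\frac1n\sum_a\|\bar U_a\|^2\Big)^2 .$$
Let $\Pi_m$ be the orthogonal projection onto vectors that are constant on cells. Its rank is at most $(KM)^k$. By (5), uniformly over $W$,
$$\frac1n\sum_a\|\bar U_a-F_a\|^2\le Cm^{-2\beta}+\frac2n\langle\varepsilon,\Pi_m\varepsilon\rangle=o_P(1).$$
All the vectors involved are bounded. Replacing $\bar U_a$ by $F_a$ therefore changes $\hat\sigma_1^2$ by $o_P(1)$, uniformly over $W$. The resulting expression tends to $\sigma_1^2$ by the law of large numbers.

Since $\theta>0$, the interval $\mathcal C_{\hat m}$ equals $T_{\hat m}\pm z_{\alpha/2}\hat\sigma_1/\sqrt n$ with probability tending to one. The coverage statement follows from Slutsky's theorem. ∎
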